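\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[top=1in,bottom=1in,left=0.8in,right=0.8in]{geometry}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}

\begin{document}
\title{Optimally accelerated diffusions:\\
the trade-off between strong order and dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Higher-order integrators are a standard way to accelerate samplers built on diffusions with additive noise, such as the Schr\"odinger-F\"ollmer and Langevin diffusions. We determine how much acceleration is possible. For drifts on $\R^d$ with $r$ bounded derivatives and all large $d$, the smallest strong error attainable with $N$ evaluations of the drift is
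\[
\frac{\sqrt d}{N}\prod_{j=1}^{r-1}\min\Big\{1,\frac{d^{j}}{N}\Big\}^{1/2},
\]
up to constants and a factor $\sqrt{\ln(dN)}$. Thus the optimal order is $1$ until $N=d$, it is $3/2$ until $N=d^2$, and each further half order costs another power of $d$. The lower bound covers all adaptive randomized algorithms, even those that know the whole Brownian path. The upper bound comes from a multilevel scheme. For the Schr\"odinger-F\"ollmer diffusion it improves the bound $(d/N)^{3/2}\ln N$ of Lin, Wang and Zhang to $\min\{\sqrt d/N,\ d/N^{3/2},\ d^2/N^2\}$. We also prove that, even for smooth Schr\"odinger-F\"ollmer drifts, no algorithm has strong order above $3/2$ with a dimension-free constant.
\end{abstract}

\section{Introduction}
\noindent
Many algorithms for sampling a distribution $\mu$ on $\R^d$ simulate a stochastic differential equation (SDE) with additive noise,
\begin{equation}\label{eq:sde}
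\dd X_t=f(t,X_t)\,\dd t+\sqrt\beta\,\dd W_t,\qquad X_0=0,\quad t\in[0,1].
\end{equation}
The drift may be the gradient of a log-density, a ratio of Gaussian integrals or a neural network. It is usually the expensive part, so the cost of an algorithm is measured by the number $N$ of drift evaluations.

For the Langevin diffusion, stochastic Runge-Kutta schemes of strong order $3/2$ were analyzed in \cite{LWME,YW}. The Schr\"odinger-F\"ollmer diffusion \cite{F}, whose drift is chosen so that $X_1\sim\mu$, has seen a similar development. With step size $h$ of order $1/N$, the Euler scheme was first shown to have error $\mathcal O((dh)^{1/2})$ in \cite{HJ}, and then $\mathcal O(dh)$ in \cite{WZ}. Lin, Wang and Zhang \cite{LWZ} obtained $\mathcal O((dh)^{3/2}|\ln h|)$ for a two-stage Runge-Kutta scheme. These bounds are stated in Wasserstein distance. They are proved by estimating the strong error, that is, the mean-square distance to the solution driven by the same Brownian path.

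Much less is known about what cannot be done. The classical order barriers \cite{CC,Ru,MG} limit the information about $W$. They say nothing about a method that simulates $W$ finely and economizes on the drift. Drift evaluations are counted in \cite{HM} for ordinary differential equations. The closest result we know is that of Cao, Lu and Wang \cite{CLW}, who found the optimal strong error for underdamped Langevin dynamics with a Lipschitz force, counting queries to both the force and the noise. The recent dimension-dependent lower bounds of \cite{CCLZ} concern particular midpoint schemes. This leaves the following question.

\medskip
{\it Among all algorithms that evaluate a smooth drift $N$ times, what is the smallest strong error, as a function of both $N$ and $d$?}
\medskip

We answer it for every degree of smoothness $r$. Put
\begin{equation}\label{eq:rate}
e_k(N,d):=d^{\frac12+\frac{k(k-1)}4}N^{-\frac{k+1}2},\qquad
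E_r(N,d):=\min_{1\le k\le r}e_k(N,d).
\end{equation}
Since $e_{k+1}/e_k=(d^k/N)^{1/2}$, the minimum is attained at the largest $k\le r$ with $d^{k-1}\le N$, and $E_r$ is the product displayed in the abstract.

The thresholds $N=d^k$ come from tensor rank. A term of order $j$ in the expansion of the solution is a derivative $D^jf$ applied to a $j$-tensor built from the path. An evaluation of $f$ tests $D^jf$ on a tensor of rank one, while a generic $j$-tensor has rank of order $d^{j-1}$. Our scheme therefore computes the term of order $j$ only on a grid with $N/d^{j-1}$ cells. The harder part is to show that the tensors produced by a Brownian path admit no better approximation.

Our results are the following.
\begin{itemize}
\item A multilevel scheme has strong error at most $CE_r(N,d)$ (Theorem \ref{thm:upper}). For the targets of \cite[Proposition 3.2]{LWZ}, its output $Y$ satisfies
\[
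\mathcal W_2\big(\mathrm{Law}(Y),\mu\big)\le C\min\Big\{\frac{\sqrt d}{N},\ \frac{d}{N^{3/2}},\ \frac{d^2}{N^2}\Big\}.
\]
\item For large $d$, every algorithm has worst-case strong error at least $cE_r(N,d)/\sqrt{\ln(dN)}$ (Theorem \ref{thm:lower}). In particular, the sequence $(d/N)^{1/2}$, $d/N$, $(d/N)^{3/2}$ continues to $(d/N)^2$ and then stops, however smooth the drift is.
\item On Schr\"odinger-F\"ollmer drifts with smooth targets, every algorithm has worst-case strong error at least $cN^{-3/2}$ once $d\ge CN^3$ (Theorem \ref{thm:follmer}).
\end{itemize}
The lower bounds concern the strong error. Approximating only the law of $X_1$ can be much cheaper; see \cite{CCDR,BJL}. The hard drifts in the second result are not gradients, which is why the third has its own proof.

Several ingredients are borrowed. The scheme combines Abel-Gontcharoff interpolation \cite{D} with Monte Carlo integration of the remainder, a device familiar from \cite{HM}. For $k=1$ it reduces to the randomized evaluation times of \cite{KW,SL}. The lower bounds use Gaussian priors as in \cite{TWW}, Warren's method of counting sign patterns \cite{W}, the negative second moment identity \cite{TV}, and the rotation argument for matrix-vector queries used in \cite{CDLLN}.

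Section \ref{sec:setting} describes the drifts and the algorithms. Section \ref{sec:upper} constructs the scheme, and Section \ref{sec:lower} proves its optimality. Section \ref{sec:follmer} treats the barrier for Schr\"odinger-F\"ollmer drifts, and Section \ref{sec:conclusion} lists open problems.

\section{Schr\"odinger-F\"ollmer diffusion and smooth drifts}\label{sec:setting}
\subsection{Notation}
We write $|\cdot|$ for the norm of a Euclidean or Hilbert space. For a multilinear map $T$, $\|T\|$ is the supremum of $|T[v_1,\dots,v_j]|$ over unit vectors. The Frobenius norm is $\|\cdot\|_{\mathrm F}$, and $P_H$ is the orthogonal projection onto $H$. A set of times is $\delta$-separated if its points are at least $\delta$ apart. We fix $r\in\N=\{1,2,\dots\}$ and $L,\beta>0$. The positive constants $c,C,d_0$ depend only on these three numbers and may change from line to line. We write $a\asymp b$ for $ca\le b\le Ca$.

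\subsection{The class of drifts}
Let $g_\beta$ be the density of $\mu$ with respect to $\mathcal N(0,\beta\mathbf I_d)$. The Schr\"odinger-F\"ollmer diffusion with temperature $\beta$ is \eqref{eq:sde} with drift
\begin{equation}\label{eq:follmer}
f_\beta(t,x)=\beta\,\nabla\log\E\big[g_\beta(x+\sqrt{(1-t)\beta}\,\xi)\big],\qquad\xi\sim\mathcal N(0,\mathbf I_d).
\end{equation}
If $g_\beta$ and $\nabla g_\beta$ are Lipschitz and $g_\beta$ is bounded away from zero, then $X_1\sim\mu$ \cite{HJ,WZ}. The bounds on the time derivatives of $f_\beta$ in \cite{LWZ} blow up at $t=1$. This singularity disappears in the variable
\[
\sigma_t:=\sqrt{d(1-t)}.
\]
Since $|\sigma_t-\sigma_s|\le\sqrt{d|t-s|}$, we can treat $\sigma_t$ as one more coordinate of the driving path.

\begin{assumption}\label{ass}
The drift has the form $f(t,x)=F(\sigma_t,x)$, where $F\in\mathcal C^r(\R^{1+d},\R^d)$ satisfies $|F(0)|\le L\sqrt d$ and $\sup\|D^jF\|\le L$ for $1\le j\le r$.
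\end{assumption}

This includes time-independent drifts, such as Langevin drifts. For $r=3$ it implies \cite[Assumption 3.1]{LWZ}, by the chain rule. The next proposition is proved in Appendix \ref{app:class}. For $r=3$ its hypotheses are those of \cite[Proposition 3.2]{LWZ}.

\begin{proposition}\label{prop:class}
Suppose that $g_\beta\in\mathcal C^{r+1}$, that $g_\beta\ge\rho>0$, and that $\|D^jg_\beta\|\le L_g$ for $1\le j\le r+1$. Then $f_\beta$ satisfies Assumption \ref{ass}, with $L$ depending only on $r,\beta,\rho,L_g$.
\end{proposition}

\subsection{Algorithms}
An \emph{algorithm with $N$ evaluations} receives the entire path $(W_t)_{t\in[0,1]}$ and an independent random seed. It evaluates $f$ at no more than $N$ points and returns $Y\in\R^d$. Each point, and the output, is a measurable function of the path, the seed and the earlier answers. Arithmetic is exact, and operations that do not involve $f$ are free. The minimal error is
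\[
\err_r(N,d):=\inf_{\text{algorithms}}\ \sup_{f}\ \big(\E|X_1-Y|^2\big)^{1/2},
\]
where $f$ ranges over the drifts that satisfy Assumption \ref{ass}.

\section{An optimally accelerated sampler}\label{sec:upper}
\noindent
Identify $\R^d$ with $\{0\}\times\R^d$. Put $\omega_t=(\sigma_t,\sqrt\beta W_t)$ and $Z^*_t=X_t-\sqrt\beta W_t$. Then $Z^*$ is the fixed point of
\[
(\mathcal TZ)_t=\int_0^tF(\omega_s+Z_s)\,\dd s.
\]
By Gronwall's inequality, $Z^*$ belongs to the convex set $\mathcal K$ of $R$-Lipschitz paths in $\R^d$ that start at $0$, where $R=Le^L(\sqrt d+\sup_t|\omega_t|)$. This set is known to the algorithm.

\subsection{A multilevel quadrature}
Given $Z\in\mathcal K$ and $n\in\N$, we approximate $\mathcal TZ$. Let $k\le r$ be the largest integer with $d^{k-1}\le n$. For $0\le j\le k-1$, let $\delta_j$ be the largest power of $2$ not exceeding $d^{\max\{j-1,0\}}/n$. Divide $[0,1]$ into cells of length $\delta_j$, which we call the cells of level $j$. These partitions are nested.

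Write $x_t=\omega_t+Z_t$. For the cell of level $j$ containing $t$, let
\begin{itemize}
\item $c_j(t)$ be the value of $x$ at its midpoint,
\item $K_j(t)$ be the convex hull of its image under $x$,
\item $\rho_j(t)$ be the diameter of its image under $\omega$, plus $R\delta_j$.
\end{itemize}
Then $K_0\subset\dots\subset K_{k-1}$ and $\operatorname{diam}K_j\le\rho_j$. The numbers $\rho_j$ do not depend on $Z$, and Doob's inequality gives
\begin{equation}\label{eq:rho}
\|\rho_j(t)\|_{L^{2r}(\Omega)}\le C\sqrt{d\delta_j}.
\end{equation}
We shall repeatedly use the mean value theorem in this form: if $D^iG$ vanishes at some point of a convex set $K$, then
\begin{equation}\label{eq:mvt}
\sup_K\|D^iG\|\le\operatorname{diam}(K)\,\sup_K\|D^{i+1}G\|.
\end{equation}

For a symmetric $j$-linear map $T$, exactly one polynomial of degree at most $j$ has $j$-th derivative $T$ and has vanishing $i$-th derivative at $c_i(t)$ for every $i<j$. Indeed, its homogeneous parts are determined from the top down. Its value at $x_t$ is linear in $T$, and equals $T[S_j(t)]$ for a $j$-tensor $S_j(t)$ computed from $x_t,c_0,\dots,c_{j-1}$. Applying \eqref{eq:mvt} on $K_0,\dots,K_{j-1}$ gives
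\begin{equation}\label{eq:S}
|T[S_j(t)]|\le\|T\|\,\rho_0\cdots\rho_{j-1}.
\end{equation}
Take $T=D^jF(c_j)$ and sum these polynomials over $0\le j<k$. The sum has the same $i$-th derivative at $c_i$ as $F$, for every $i<k$. Hence, by \eqref{eq:mvt},
\begin{equation}\label{eq:AG}
F(x_t)=F(c_0)+\sum_{j=1}^{k-1}D^jF(c_j)[S_j(t)]+\mathcal R(t),\qquad|\mathcal R(t)|\le L\rho_0\cdots\rho_{k-1}.
\end{equation}

The whole tensor $D^jF$ is too expensive on level $j$, but it is affordable on level $j+1$. For $k\ge2$, let $Q_t$ be the polynomial of degree at most $k-2$ with
\[
D^iQ_t(c_{i+1})=D^iF(c_{i+1}),\qquad0\le i\le k-2.
\]
For $1\le j\le k-1$, put $T_j=D^j(F-Q_t)(c_j)$. Since $D^jQ_t$ depends only on $c_{j+1},\dots,c_{k-1}$, the map $T_j$ is constant on each cell of level $j$. Applying \eqref{eq:mvt} on $K_{j+1},\dots,K_{k-1}$ gives $\|T_j\|\le L\rho_{j+1}\cdots\rho_{k-1}$. So \eqref{eq:S} and \eqref{eq:AG} yield
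\begin{equation}\label{eq:split}
F(x_t)=P(t)+\sum_{j=1}^{k-1}\phi_j(t)+\mathcal R(t),\qquad|\phi_j(t)|\le L\prod_{i\ne j}\rho_i(t),
\end{equation}
where $\phi_j(t)=T_j[S_j(t)]$ and $P(t)=F(c_0)+\sum_{j\ge1}D^jQ_t(c_j)[S_j(t)]$.

Draw one uniform point in each cell of level $0$, independently of one another and of $(W,Z)$. Let $U(s)$ be the point drawn in the cell containing $s$, and set
\[
\mathcal E_t(\phi)=\int_0^t\big(\phi(s)-\phi(U(s))\big)\,\dd s.
\]
Let $\lfloor t\rfloor_j$ be the last grid point of level $j$ in $[0,t]$. The quadrature is
\begin{equation}\label{eq:quad}
(I_nZ)_t=\int_0^tF(x_{U(s)})\,\dd s+\mathcal E_t(P)+\sum_{j=1}^{k-1}\mathcal E_{\lfloor t\rfloor_j}(\phi_j).
\end{equation}

\begin{lemma}\label{lem:quad}
When derivatives are replaced by sufficiently fine difference quotients, the whole path $I_nZ$ can be computed with $Cn$ evaluations of $f$, and
\[
\sup_{t\in[0,1]}\E\,|(I_nZ)_t-(\mathcal TZ)_t|^2\le CE_r(n,d)^2.
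\]
\end{lemma}

\begin{proof}
We first count evaluations. The values $F(c_0)$ and $F(x_{U(s)})$ cost at most $4n$. The polynomials $Q_t$ require $(d+1)^i$ directional derivatives of order $i$ in each of the at most $2n/d^i$ cells of level $i+1$. After that, $P$ is known at all times.

The contribution of a complete cell of level $j$ to $\mathcal E(\phi_j)$ is $T_j[S]$ for a known tensor $S$. Only $D^jF(c_j)[S]$ remains to be found. In the standard basis $(\mathbf e_i)$,
\[
D^jF(c_j)[S]=\sum_{i_1,\dots,i_{j-1}}D^jF(c_j)\Big[\mathbf e_{i_1},\dots,\mathbf e_{i_{j-1}},\sum_iS_{i_1\dots i_{j-1}i}\,\mathbf e_i\Big].
\]
This takes $(d+1)^{j-1}$ directional derivatives, in each of at most $2n/d^{j-1}$ cells.

Altogether we need $Cn$ directional derivatives, of orders at most $r-1$. Each is approximated by a difference quotient on at most $2^{r-1}$ points, uniformly over the class as the increment tends to zero. The first coordinate of $c_j$ lies in $(0,\sqrt d)$, so for small increments these are evaluations of $f$. Finally, \eqref{eq:quad} is linear in the derivatives, with known coefficients that are bounded in $t$. We can thus choose the increment so that \eqref{eq:quad} changes by at most $E_r(n,d)$.

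It remains to bound the error with exact derivatives. By \eqref{eq:split},
\[
(\mathcal TZ)_t-(I_nZ)_t=\mathcal E_t(\mathcal R)+\sum_{j=1}^{k-1}\big(\mathcal E_t-\mathcal E_{\lfloor t\rfloor_j}\big)(\phi_j).
\]
Given $(W,Z)$, the contributions of the cells $J$ of level $0$ to $\mathcal E_t(\phi)$ are independent. All but the last are centered, and each has second moment at most $4\delta_0\int_J|\phi|^2$. The term with $\phi_j$ involves a single cell of level $j$. By \eqref{eq:rho} and H\"older's inequality, the mean-square error is at most
\[
C\delta_0\Big(\prod_{i=0}^{k-1}d\delta_i+\sum_{j=1}^{k-1}\delta_j\prod_{i\ne j}d\delta_i\Big)
\le\frac Cn\cdot\frac dn\prod_{j=1}^{k-1}\frac{d^j}n=Ce_k(n,d)^2.\qedhere
\]
\end{proof}

\subsection{The sampler and its error bound}
Let $\|Z\|_\lambda^2=\int_0^1e^{-2\lambda t}|Z_t|^2\,\dd t$ with $\lambda=2^{r+2}L$. Let $\Pi_{\mathcal K}$ be the nearest-point projection onto the closed convex set $\mathcal K$ in this norm. The sampler is a Picard iteration whose budget doubles at every sweep:
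\begin{equation}\label{eq:sampler}
Z^{(0)}=0,\qquad Z^{(i)}=\Pi_{\mathcal K}I_{2^i}Z^{(i-1)}\quad(1\le i\le m),\qquad
Y=\sqrt\beta W_1+(I_{2^m}Z^{(m)})_1.
\end{equation}
Each sweep uses fresh uniform points. The total cost is at most $C2^m$, and we take the largest $m\ge0$ for which this bound does not exceed $N$. If there is no such $m$, we put $Y=\sqrt\beta W_1$.

\begin{thm}\label{thm:upper}
(Main result: upper bound) Under Assumption \ref{ass}, for all $N,d\in\N$, the sampler \eqref{eq:sampler} satisfies
\[
\big(\E|X_1-Y|^2\big)^{1/2}\le CE_r(N,d).
\]
In particular, $\mathcal W_2(\mathrm{Law}(Y),\mu)\le CE_r(N,d)$ for the targets of Proposition \ref{prop:class}.
\end{thm}

\begin{proof}
Young's convolution inequality gives $\|\mathcal TZ-\mathcal TZ'\|_\lambda\le(L/\lambda)\|Z-Z'\|_\lambda$. The projection fixes $Z^*$ and does not increase distances. By Lemma \ref{lem:quad}, the numbers $a_i=(\E\|Z^{(i)}-Z^*\|_\lambda^2)^{1/2}$ satisfy
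\[
a_i\le2^{-r-2}a_{i-1}+CE_r(2^i,d),\qquad a_0\le C\sqrt d=CE_r(1,d).
\]
Since $E_r(2^{i-1},d)\le2^{(r+1)/2}E_r(2^i,d)$, the ratios $a_i/E_r(2^i,d)$ stay bounded. Using the lemma at $t=1$, we get
\[
\big(\E|X_1-Y|^2\big)^{1/2}\le Le^\lambda a_m+CE_r(2^m,d)\le CE_r(N,d),
\]
because $2^m\asymp N$. If no $m$ exists, then $N\le C$, and the bound $|Z_1^*|\le R$ suffices.
\end{proof}

\section{Lower bounds for arbitrary algorithms}\label{sec:lower}

\begin{thm}\label{thm:lower}
(Main result: lower bound) For all $d\ge d_0$ and $N\in\N$,
\[
\err_r(N,d)\ge\frac{c\,E_r(N,d)}{\sqrt{\ln(dN)}}.
\]
This remains true if only time-independent drifts are allowed.
\end{thm}

We shall take a triangular SDE with a Gaussian random drift. Its solution is the integral of a random field along a Brownian path. The uncertainty left after $N$ evaluations is bounded below by the distance from a certain random tensor to the tensors of rank $N$. We first develop two tools for estimating that distance.

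\subsection{Two lemmas on linearly independent vectors}
A member of a finite family of vectors in a real Hilbert space is called \emph{$s$-free} if its distance to the span of the other members is at least $s>0$. It stays $s$-free in every subfamily.

All of $z_1,\dots,z_M$ are $s$-free if and only if there are vectors $z_i^*$ with $\langle z_i^*,z_j\rangle=\mathbf 1_{i=j}$ and $|z_i^*|\le1/s$. We take the $z_i^*$ in the span of the $z_j$. Then $\Lambda z=(\langle z_i^*,z\rangle)_{i\le M}$ is the pseudo-inverse of the matrix with columns $z_i$. The singular values $\varsigma_1\ge\dots\ge\varsigma_M$ of that matrix therefore satisfy
\begin{equation}\label{eq:neg}
\sum_i\varsigma_i^{-2}=\|\Lambda\|_{\mathrm F}^2\le M/s^2.
\end{equation}

\begin{lemma}\label{lem:count}
Let $H$ be a finite-dimensional subspace. If all members of a family are $s$-free, then at most $2\dim H$ of them lie at distance less than $s/2$ from $H$.
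\end{lemma}

\begin{proof}
Let $z_1,\dots,z_M$ be these members, and suppose that $M>2m$, where $m=\dim H$. The Eckart-Young theorem, the Cauchy-Schwarz inequality and \eqref{eq:neg} give the contradiction
\[
\frac{Ms^2}4>\sum_i\dist(z_i,H)^2\ge\sum_{i>m}\varsigma_i^2\ge\frac{(M-m)^2s^2}M\ge\frac{Ms^2}4.\qedhere
\]
\end{proof}

Warren's theorem \cite{W}, in the form given in \cite{GJ}, states that $M$ real polynomials of degree at most $D$ in $\nu\le M$ variables realize at most $(8eDM/\nu)^\nu$ sign vectors in $\{-1,0,1\}^M$.

\begin{lemma}\label{lem:warren}
There is a constant $C_*=C_*(r)$ with the following property. Let $\Theta$ be a polynomial map of degree at most $r+2$ from $\R^\nu$, $\nu\ge1$, into a Euclidean space. In that space let $z_0$ be arbitrary and let $z_1,\dots,z_M$ all be $s$-free, where $M\ge C_*\nu$. If $\varepsilon_i$ are independent uniform signs, then with probability at least $1/2$,
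\[
\dist\Big(z_0+\sum_{i=1}^M\varepsilon_iz_i,\ \Theta(\R^\nu)\Big)\ge\frac s2\sqrt{M/C_*}.
\]
\end{lemma}

\begin{proof}
Let $C_*\ge4$ and $m=\lceil M/C_*\rceil$, so that $\nu\le m\le2M/C_*$. Let $H\subset\R^M$ be spanned by the top $m$ left singular vectors of $\Lambda$. By \eqref{eq:neg}, $\|P_{H^\perp}\Lambda\|^2\le C_*/s^2$. If the asserted inequality fails, there are $\theta\in\R^\nu$ and $y\in H$ such that
\[
\big|\varepsilon-\big(\Lambda(\Theta(\theta)-z_0)+y\big)\big|^2<M/4.
\]
Then $\varepsilon$ differs in fewer than $M/4$ places from a sign vector of $M$ fixed polynomials in at most $2m$ variables. There are at most $(4e(r+2)C_*)^{4M/C_*}$ such vectors. By Hoeffding's inequality, $\varepsilon$ is that close to a given one with probability at most $e^{-M/8}$. For large $C_*$, the union bound gives at most $e^{-M/16}\le1/2$.
\end{proof}

\subsection{Integration along a Brownian path}
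Put $q=\lfloor d/(r+3)\rfloor$. For a length $\ell>0$, the Gaussian kernel has the feature map
\[
\Psi(x)=e^{-|x|^2/2\ell^2}\Big(\frac{x^{\otimes m}}{\ell^m\sqrt{m!}}\Big)_{m\ge0},\qquad
\langle\Psi(x),\Psi(y)\rangle=e^{-|x-y|^2/2\ell^2}.
\]
Let $V_n$ be the set of all linear combinations of $n$ vectors $\Psi(x)$ with $x\in\R^{(r+1)q}$. In this subsection $W=(W^1,\dots,W^{r+1})$ consists of $r+1$ independent Brownian motions in $\R^q$.

\begin{proposition}\label{prop:key}
Let $d\ge d_0$ and $1\le n\le d^r$. There is $\ell\in[1,\sqrt d]$, with $\ell\le C$ if $n\ge d$, such that the following holds. For every measurable $w:[0,1]\to[0,1]$ that equals $1$ on $[1/3,2/3]$, the vector $\Sigma=\int_0^1w(t)\Psi(W_t)\,\dd t$ satisfies
\[
\PP\big(\dist(\Sigma,V_n)\ge c\,E_r(n,d)/\ell\big)\ge c.
\]
\end{proposition}

\begin{proof}
The proof uses a large constant $K\ge100$ and small constants $\eta,c_1\in(0,1)$. They depend only on $r$ and are chosen in this order, after which $d_0$ is chosen.

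\medskip\noindent
\emph{Step 1: the scales.} Set
\[
h=c_1/n,\qquad p=\lfloor\eta q\rfloor,\qquad B=\min\{\lfloor q/4\rfloor,\lceil K/h\rceil\},\qquad\tau=1/B,\qquad\ell^2=q\tau.
\]
Then $\ell$ has the stated properties, and $h/(2K)\le\tau\le1/100$. Let $k\ge1$ be the least integer with $p^{k-1}h\ge K\tau$. If $k\ge2$, then $B=\lfloor q/4\rfloor$ and $\ell\asymp1$. In that case $K\tau\le C/d$, while $p^rh\ge c$. Hence $k\le r+1$ for $d\ge d_0$. Define
\[
\Delta_j=p^{k-1-j}h\ \ (0\le j<k),\qquad
\delta_j=\min\{\Delta_j,\tau/2\}\ \ (1\le j<k),\qquad
\delta_k=\tfrac12\min\{h,\tau/2\}.
\]
By the choice of $k$, we have $\Delta_0\ge K\tau$ and $\delta_j\asymp\Delta_j$ for $1\le j<k$. Also $\delta_k\asymp h$, and $\delta_k\le\delta_j/2$ for $1\le j<k$.

Call a time \emph{admissible} if it lies in $[0.4,0.6]$ and has distance at least $\tau/4$ from $\tau\mathbb Z$. These times have measure at least $1/20$. We can therefore fix an $h$-separated set $\mathbb T$ of admissible times with $|\mathbb T|\ge1/(40h)$.

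\medskip\noindent
\emph{Step 2: reduction to tensors.} For $1\le j\le k$, let $\mathsf F_j$ be the orthogonal complement, inside the $j$-th copy of $\R^q$, of the vectors $W^j_{i\tau}$, $1\le i\le B$. Its dimension is at least $3q/4$. Let $\mathsf E$ be the orthogonal complement of $\mathsf F_1\oplus\dots\oplus\mathsf F_k$ in $\R^{(r+1)q}$. It contains every $W_{i\tau}$.

From now on we condition on the values $W_{i\tau}$ and on the path $P_{\mathsf E}W$. The processes $Y^j=P_{\mathsf F_j}W$ are then independent. Each is a concatenation of independent standard Brownian bridges from $0$ to $0$ on the intervals $[i\tau,(i+1)\tau]$. Put $C_0=3\sqrt{r+1}$. By Gaussian concentration, outside an event of probability $Cq^2e^{-cq}$,
\begin{equation}\label{eq:good}
|W_{i\tau}-W_{i'\tau}|^2\ge|i-i'|\ell^2,\qquad
\sup_{i\tau\le t\le(i+1)\tau}|P_{\mathsf E}W_t-W_{i\tau}|\le C_0\ell
\end{equation}
for all $i,i'$. We assume that \eqref{eq:good} holds.

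The kernel factorizes over orthogonal decompositions. So we may identify $\Psi(x)$ with the tensor product of $\Psi(P_{\mathsf E}x)$ and the $\Psi(P_{\mathsf F_j}x)$. Let $\Pi$ be the orthogonal projection that maps the first factor onto the span of the $\Psi(W_{i\tau})$, $0\le i\le B$, and keeps the component $m=1$ of every other factor. Each $\Pi\Psi(x)$ is a product of $k+1$ vectors from spaces of dimension at most $q$. Consequently,
\begin{equation}\label{eq:rank}
\Pi V_n\ \text{lies in the range of a polynomial map of degree $k+1$ in $(k+1)qn$ variables.}
\end{equation}
Let $\Phi_0(t)$ be the projection of the first factor of $\Psi(W_t)$, and put
\[
\Phi_j(t)=\Phi_{j-1}(t)\otimes\frac{\Gamma_j(t)Y^j_t}{\ell},\qquad\Gamma_j(t)=e^{-|Y^j_t|^2/2\ell^2}.
\]
Then $\Pi\Sigma=\int_0^1w\,\Phi_k\,\dd t$. On any given interval $[i\tau,(i+1)\tau]$ we have $\sup|Y^j|\le6\ell$ with probability at least $1-e^{-q/2}$, and in that case
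\begin{equation}\label{eq:env}
e^{-18}\le\Gamma_j\le1.
\end{equation}

\medskip\noindent
\emph{Step 3: local symmetries.} Let $1\le j\le k$, and let $S$ be a $\delta_j$-separated set of admissible times. For $t\in S$, let $J_t$ be the interval with center $t$ and length $\delta_j$. The interiors of these intervals are disjoint and avoid $\tau\mathbb Z$. Put $m=\lfloor q/2\rfloor$. As a function of the two values of $Y^j$ at the ends of $J_t$, choose orthonormal vectors $u_{t,1},\dots,u_{t,m}\in\mathsf F_j$ orthogonal to both values. On $J_t$ write
\[
Y^j=y_t+\sum_{a=1}^mb_{t,a}u_{t,a},
\]
where the path $y_t$ is orthogonal to the $u_{t,a}$. Given $Y^j$ outside the intervals and all the $y_t$, the $b_{t,a}$ are independent scalar Brownian bridges from $0$ to $0$. For a signed measure $\nu_t$ on $J_t$,
\begin{equation}\label{eq:local}
\int\Phi_j\,\dd\nu_t=v_t^0+\sum_{a=1}^mx_{t,a}\otimes u_{t,a},\qquad
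x_{t,a}=\frac1\ell\int b_{t,a}\Gamma_j\Phi_{j-1}\,\dd\nu_t,
\end{equation}
where $v_t^0$ is the contribution of $y_t$. Permuting the bridges $b_{t,1},\dots,b_{t,m}$, or changing their signs, preserves the law of $W$. These operations leave $\Gamma_j$ and $v_t^0$ unchanged, and they permute the $x_{t,a}$ or change their signs accordingly.

\medskip\noindent
\emph{Step 4: many local averages are free.} Put $\kappa_0=e^{-C_0^2/2}/4$ and $\kappa_j=\kappa_0(2e^{18})^{-j}$. A \emph{$j$-weight at $t$} is a signed measure on $[t-\delta_k/2,t+\delta_k/2]$ whose positive part has mass $1$ and whose negative part has mass at most $\kappa_j$.

\smallskip\noindent
\textbf{Claim.} {\it For $0\le j<k$ there are a number $\gamma_j>0$, depending only on $j$, and a number $s_j\asymp\prod_{i=1}^j(\sqrt{q\delta_i}/\ell)$ with the following property. Let $S$ be a $\Delta_j$-separated set of admissible times, and fix a $j$-weight $\nu_t$ at each $t\in S$. Then the expected number of $s_j$-free members of the family $v_t=\int\Phi_j\,\dd\nu_t$, $t\in S$, is at least $\gamma_j|S|$.}
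\smallskip

For $j=0$, let $i(t)=\lfloor t/\tau\rfloor$ and test against the unit vector $\psi_t=\Psi(W_{i(t)\tau})$. By \eqref{eq:good},
\[
\langle v_t,\psi_t\rangle\ge e^{-C_0^2/2}-\kappa_0=3\kappa_0,\qquad
\sum_{t'\ne t}|\langle v_{t'},\psi_t\rangle|\le4\sum_{i\ge K-1}e^{-(\sqrt i-C_0)^2/2}\le\kappa_0,
\]
provided $K$ is large. Testing at an index where $|\alpha_t|$ is largest gives $|\sum_t\alpha_tv_t|\ge2\kappa_0\max_t|\alpha_t|$ for all coefficients $\alpha_t$. Thus the claim holds with $s_0=2\kappa_0$ and $\gamma_0=1$.

Now let $j\ge1$ and use \eqref{eq:local}. Call $t\in S$ \emph{good} if \eqref{eq:env} holds on $J_t$ and $\sqrt{\delta_j}\le b_{t,1}\le2\sqrt{\delta_j}$ on the middle half of $J_t$. This half contains the support of $\nu_t$. By scaling, $t$ is good with probability at least an absolute constant $c_*>0$. For good $t$,
\[
x_{t,1}=\theta_t\int\Phi_{j-1}\,\dd\nu_t',\qquad\theta_t\ge e^{-18}\sqrt{\delta_j}/\ell,
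\]
where $\nu_t'$ is a $(j-1)$-weight determined by $Y^j$. Put $s=e^{-18}s_{j-1}\sqrt{\delta_j}/\ell$.

List $S$ in increasing order and split it into $p$ classes according to the position modulo $p$. Each class is $\Delta_{j-1}$-separated. Call a good $t$ \emph{selected} if $x_{t,1}$ is $s$-free among the vectors $x_{t',1}$ with $t'$ good and in the same class. Conditioning on $Y^j$ and applying the claim for $j-1$ to each class, we see that the expected number of selected times is at least $c_*\gamma_{j-1}|S|$.

Within one class, the vectors $x_{t,1}\otimes u_{t,a}$, with $t$ selected and $a\le m$, are all $s$-free. Indeed, $x_{t,1}^*\otimes u_{t,a}$ is a dual family. Let $H$ be the span of all the $v_t$, and let $H_t\subset H$ be the span of the $v_{t'}$ with $t'\ne t$. Apply Lemma \ref{lem:count} to $H$ in each of the $p$ classes. With $\gamma=c_*\gamma_{j-1}/2$ and $\eta$ small, we obtain
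\[
\sum_{t\in S}\sum_{a=1}^m\PP\big(\dist(x_{t,1}\otimes u_{t,a},H_t)\ge s/2\big)\ge(c_*\gamma_{j-1}m-2p)|S|\ge\gamma m|S|.
\]
The space $H_t$ does not involve the bridges on $J_t$. Exchanging $b_{t,1}$ and $b_{t,a}$ therefore lets us replace $x_{t,1}$ by $x_{t,a}$ in each probability. Let $M_t\le m$ count the indices $a$ with $\dist(x_{t,a}\otimes u_{t,a},H_t)\ge s/2$. We have shown that $\sum_t\E M_t\ge\gamma m|S|$, and hence
\[
\sum_{t\in S}\PP(M_t\ge\gamma m/2)\ge\gamma|S|/2.
\]

For vectors $\zeta_0,\dots,\zeta_m$ and independent uniform signs $\varepsilon_a$,
\[
\PP\Big(\big|\zeta_0+\sum_{a\ge1}\varepsilon_a\zeta_a\big|^2\ge\tfrac12\sum_{a\ge1}|\zeta_a|^2\Big)\ge\frac1{24}.
\]
This follows from $\E|\sum\varepsilon_a\zeta_a|^4\le3(\sum|\zeta_a|^2)^2$, the Paley-Zygmund inequality and symmetry. Randomize the signs of the $b_{t,a}$, which changes neither $M_t$ nor $H_t$, and project \eqref{eq:local} onto $H_t^\perp$. The claim follows, with $s_j^2=\gamma ms^2/16$ and $\gamma_j=\gamma/48$.

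\medskip\noindent
\emph{Step 5: the last tensor factor.} Apply Step 3 with $j=k$, $S=\mathbb T$ and $\nu_t$ equal to Lebesgue measure on $J_t$. Note that $w=1$ on $J_t$. This time, number each frame $u_{t,1},\dots,u_{t,m}$ in an independent uniformly random order. The bridges $b_{t,a}$ are independent of these orders. Put $z_{t,a}=x_{t,a}\otimes u_{t,a}$. Then
\begin{equation}\label{eq:signs}
\Pi\Sigma=z_0+\sum_{t\in\mathbb T}\sum_{a=1}^pz_{t,a},
\end{equation}
where $z_0$ is unaffected by sign changes of the $b_{t,a}$ with $a\le p$. Let $H$ be the span of these $p|\mathbb T|$ vectors $z_{t,a}$, and let $H_{t,a}$ be the span with $z_{t,a}$ omitted.

Fix $a\le p$. Now call $t$ good if \eqref{eq:env} holds on $J_t$ and the positive and negative parts of $b_{t,a}$ satisfy
\[
\int_{J_t}b_{t,a}^+\ge\delta_k^{3/2},\qquad\int_{J_t}b_{t,a}^-\le\kappa_k\delta_k^{3/2}.
\]
The law of the Brownian bridge has full support, so this has probability at least some $c'=c'(r)>0$. For good $t$, the measure with density $b_{t,a}\Gamma_k$ on $J_t$ is a $(k-1)$-weight multiplied by a number at least $e^{-18}\delta_k^{3/2}$. Put $s=e^{-18}s_{k-1}\delta_k^{3/2}/\ell$. Since $\mathbb T$ is $\Delta_{k-1}$-separated, the claim shows that on average at least $c'\gamma_{k-1}|\mathbb T|$ of the $x_{t,a}$ are $s$-free among those with good $t$.

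For these $t$, the vectors $x_{t,a}\otimes u_{t,a'}$ with $p<a'\le m$ are all $s$-free. Lemma \ref{lem:count}, applied to $H$, gives
\[
\sum_{t\in\mathbb T}\sum_{a'>p}\PP\big(\dist(x_{t,a}\otimes u_{t,a'},H_{t,a})\ge s/2\big)\ge\big(c'\gamma_{k-1}(m-p)-2p\big)|\mathbb T|.
\]
Exchanging $u_{t,a}$ and $u_{t,a'}$, with the bridges kept fixed, preserves the law and changes neither $x_{t,a}$ nor $H_{t,a}$. So each probability above equals the probability that $z_{t,a}$ is $s/2$-free in the family \eqref{eq:signs}. Let $c''=c'\gamma_{k-1}/2$ and take $\eta$ small. Summing over $a\le p$, the expected number of $s/2$-free vectors is at least $c''p|\mathbb T|$. With probability at least $c''/2$, their number is at least $c''p|\mathbb T|/2$.

Choose $c_1$ so small that $c''p|\mathbb T|/2\ge C_*(r+2)qn$ for every $k\le r+1$. Randomize the signs of the bridges with $a\le p$, which does not affect freeness. Condition on everything except the signs of the free vectors, and apply Lemma \ref{lem:warren} together with \eqref{eq:rank}. With probability at least $c''/4$,
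\[
\dist(\Sigma,V_n)\ge\dist(\Pi\Sigma,\Pi V_n)\ge cs\sqrt{p|\mathbb T|}
\ge\frac c{\ell^k}\cdot\frac{\sqrt d}n\prod_{i=1}^{k-1}\Big(\frac{d^i}n\Big)^{1/2}=\frac{c\,e_k(n,d)}{\ell^k}.
\]
Here $\ell^k\asymp\ell$ by Step 1. Moreover $e_k\ge E_r$, which for $k=r+1$ follows from $n\le d^r$. This proves the proposition.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
Rescaling space by $\sqrt\beta$ changes $L$ by a constant factor, so we take $\beta=1$. Let $G:\R^{(r+1)q}\to\R^q$ have independent centered Gaussian coordinates with covariance $e^{-|x-y|^2/2}$. We need two standard facts.

The first is a bound on derivatives. For $0\le j\le r$, consider the Gaussian process $\langle v_0,D^jG(x)[v_1,\dots,v_j]\rangle$, indexed by $|x|\le R$ and unit vectors $v_i$. The spectral measure of the kernel is standard Gaussian. Hence the variance of the process is at most $C$, and its canonical metric is at most $C(|x-x'|+\sum_i|v_i-v_i'|)$. Dudley's bound and Gaussian concentration \cite{V} give, for $R\ge2$ and $u\ge0$,
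\begin{equation}\label{eq:field}
\PP\Big(\max_{j\le r}\sup_{|x|\le R}\|D^jG(x)\|>C\sqrt{d\ln R}+u\Big)\le Ce^{-cu^2}.
\end{equation}

The second is that a Gaussian field observed at adaptively chosen points is conditionally Gaussian, with the covariance it would have if those points had been fixed in advance \cite{TWW}. Suppose that $G(\cdot/\ell)$ has been observed at $n$ points, and that $W$ is given. Then the coordinates of $\int w(t)G(W_t/\ell)\,\dd t$ are conditionally independent Gaussians, with standard deviation at least $\dist(\Sigma,V_n)$. Note also that a vector of $q$ independent Gaussians with standard deviation at least $v$ has distance at least $v\sqrt q/2$ from any fixed point, with probability at least $1/2$.

Split the coordinates of $\R^d$ into $x'\in\R^{(r+1)q}$, $x''\in\R^q$, $x'''\in\R^3$ and a remainder. Our drifts have only an $x''$-component, denoted by $f''$, and it does not depend on $x''$. Let $\chi$ be a smooth function equal to $1$ on $[0,9]$ and to $0$ on $[16,\infty)$. We discard the event $\sup_t|W_t|>3\sqrt d$, whose probability is at most $e^{-d/2}$.

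\medskip\noindent
\emph{The case $N\le d^r$.} Take $\ell$ from Proposition \ref{prop:key} with $n=N$, and let
\[
f''(x)=A\,\chi(|x'|^2/d)\,G(x'/\ell),\qquad A=\frac{c\,\ell}{\sqrt{d\ln d}}.
\]
Since $1\le\ell\le\sqrt d$, \eqref{eq:field} shows that for small $c$ this drift satisfies Assumption \ref{ass} with probability at least $1-Ce^{-d}$. The solution satisfies
\[
X_1''=W_1''+A\int_0^1G(W_t'/\ell)\,\dd t,
\]
and each evaluation of the drift is determined by one value of $G$. Apply the second fact and Proposition \ref{prop:key} with $w=1$. For $d\ge d_0$, with probability at least $c$, the drift satisfies Assumption \ref{ass} and
\[
|X_1-Y|\ge cA\sqrt q\,E_r(N,d)/\ell\ge cE_r(N,d)/\sqrt{\ln d}.
\]
The drift is independent of $W$ and of the seed. By Fubini's theorem, some fixed drift in the class has the asserted mean-square error.

\medskip\noindent
\emph{The case $N>d^r$.} We place many small independent copies of this construction along the path. Put $n=d^r$, and let $\ell\asymp1$ come from the proposition. Let $T=1/J$, where the integer $J\asymp N/n$ is chosen below. Let $\psi:\R^3\to[0,1]$ be smooth, supported in $(-\frac12,\frac12)^3$, and equal to $1$ on $[-\frac14,\frac14]^3$. Shift $\mathbb Z^3$ by an independent uniform vector in $[0,1]^3$, which we reveal to the algorithm. Let $z$ run over the shifted lattice points with $|z|\le3\sqrt{d/T}+1$. With independent copies $G_z$ of $G$, define
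\[
f''(x)=A\,\chi(|x'|^2/d)\sum_z\psi\Big(\frac{x'''}{\sqrt T}-z\Big)G_z\Big(\frac{x'}{\ell\sqrt T}\Big),\qquad
A=\frac{c\,T^{r/2}}{\sqrt{d\ln(dN)}}.
\]
The summands have disjoint supports, so each evaluation observes at most one field. By \eqref{eq:field} and a union bound, Assumption \ref{ass} again holds with probability at least $1-Ce^{-d}$.

Call a window $[iT,(i+1)T]$ \emph{clean} if, for some lattice point $z$, the function $\psi(W_t'''/\sqrt T-z)$ equals $1$ on its middle third and vanishes outside it. Distinct clean windows have distinct $z$. Each window is clean with probability at least $c$. To see this, rescale the forward and backward increments of $W'''$ from its midpoint into two independent standard Brownian motions. By transience in $\R^3$, with positive probability both stay in the ball of radius $1/8$ until time $1/6$, and outside the ball of radius $2$ from time $1/2$ on. Independently, with probability $4^{-3}$, some lattice point is within $1/8$ of the rescaled midpoint position in every coordinate. These events make the window clean.

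Now condition on $W'''$ and the shift. Brownian scaling and translation invariance of the kernel let us apply Proposition \ref{prop:key} on each clean window. Call the window \emph{hard} if the event of that proposition occurs. The expected number of hard windows is at least $c_2J$, with $c_2$ independent of $J$. So there are at least $c_2J/2$ of them, with probability at least $c_2/2$.

Choose $J=\lceil4N/(c_2n)\rceil$. At most $N/n\le c_2J/4$ fields are observed more than $n$ times. Each remaining hard window contributes at least $c(ATE_r(n,d))^2$ to the conditional variance of every coordinate of $X_1''$. The contributions add, because the fields are conditionally independent. Thus, with probability at least $c$,
\[
|X_1-Y|\ge cA\sqrt{qT}\,E_r(n,d)\ge\frac{c\,T^{(r+1)/2}e_r(n,d)}{\sqrt{\ln(dN)}}\ge\frac{c\,e_r(N,d)}{\sqrt{\ln(dN)}}.
\]
Fubini's theorem finishes the proof as before.\qed

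\subsection{The number of drift evaluations}
The two theorems determine the cost of a prescribed accuracy and the price of a prescribed order. The deduction is in Appendix \ref{app:cost}.

\begin{proposition}\label{prop:cost}
\begin{enumerate}
\item[(i)] Let $d\ge d_0$ and $0<\epsilon\le1$. The least $N\in\N$ with $\err_r(N,d)\le\epsilon$ lies between $cN_*/\sqrt{\ln(d/\epsilon)}$ and $CN_*$, where
\[
N_*=\min_{1\le k\le r}\big(d^{\frac12+\frac{k(k-1)}4}/\epsilon\big)^{\frac2{k+1}}.
\]
\item[(ii)] Let $p\in\{1,\frac32,\dots,\frac{r+1}2\}$. Then $\err_r(N,d)=\mathcal O(d^aN^{-p})$ uniformly in $N$ and $d$ if and only if $a\ge p^2-\frac32p+1$.
\item[(iii)] For every $r$ and every $p>2$, the uniform bound $\err_r(N,d)=\mathcal O((d/N)^p)$ is false.
\end{enumerate}
\end{proposition}

Table \ref{tab} compares the case $r=3$ with the earlier bounds for the Schr\"odinger-F\"ollmer sampler.

\begin{table}[ht]
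\centering
\caption{Error bounds with exact drift, each under its own smoothness hypotheses. Constants are omitted, and so are logarithms in the last two columns. The lower bound is over the class of Assumption \ref{ass}.}
\label{tab}
\footnotesize
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{cccc}
\toprule
&Error bound&Number of evaluations&Lower bound\\
\midrule
\cite{HJ}&$(d/N)^{1/2}$&$d/\epsilon^2$&none\\
\cite{WZ}&$d/N$&$d/\epsilon$&none\\
\cite{LWZ}&$(d/N)^{3/2}\ln N$&$d/\epsilon^{2/3}$&none\\
This work&$\min\{\sqrt d/N,\ d/N^{3/2},\ d^2/N^2\}$&$\min\{\sqrt d/\epsilon,\ (d/\epsilon)^{2/3},\ d/\sqrt\epsilon\}$&matching\\
\bottomrule
\end{tabular}
\end{table}

\section{An order barrier for Schr\"odinger-F\"ollmer drifts}\label{sec:follmer}
\noindent
The drifts \eqref{eq:follmer} form a small part of our class, and one might hope that their structure permits high order at no cost in the dimension. The next theorem shows that this is impossible beyond the order $3/2$ reached in \cite{LWZ}.

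\begin{thm}\label{thm:follmer}
(Main result: order barrier) Let $N\in\N$ and $d\ge CN^3$. For every algorithm with $N$ evaluations there is a target with $g_\beta\in\mathcal C^\infty$, $\frac12\le g_\beta\le\frac32$ and $\|D^jg_\beta\|\le1$ for $1\le j\le r+1$, whose Schr\"odinger-F\"ollmer diffusion satisfies
\[
\big(\E|X_1-Y|^2\big)^{1/2}\ge cN^{-3/2}.
\]
\end{thm}

\begin{proof}
By scaling we take $\beta=1$. By granting extra evaluations we may assume that $N$ exceeds any given constant. Ignoring one coordinate if necessary, write $x=(x_0,z)\in\R\times\R^m$ with $m$ even. Write $(W^0,B)$ for the Brownian motion and $(X^0,Z)$ for the solution.

\medskip\noindent
\emph{Step 1: the targets.} Let $A=O\operatorname{diag}(\mathbf I_{m/2},-\mathbf I_{m/2})O^{\mathrm T}$, where $O$ is a Haar orthogonal matrix. For a small constant $\lambda\in(0,1/2]$, put
\[
\varphi(z)=\frac{\langle z,Az\rangle}{2\sqrt m},\qquad
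g(x)=1+\lambda e^{-|z|^2/m}\sin(\lambda x_0)\sin(\lambda\varphi(z)).
\]
The second term is odd in $x_0$, so $g$ is a density with respect to the standard Gaussian. Since $|\nabla\varphi|=|z|/\sqrt m$ and $\|D^2\varphi\|=1/\sqrt m$, we have $\|D^jg\|\le C\lambda\le1$ for $1\le j\le r+1$. In particular, the drift is bounded by $2$.

Let $z_\pm$ be the components of $z$ in the eigenspaces of $A$, and let $\kappa=2/m-\mathrm i\lambda/\sqrt m$. Then
\[
\mathrm i\lambda\varphi(z)-|z|^2/m=-\tfrac12\big(\kappa|z_+|^2+\bar\kappa|z_-|^2\big).
\]
Apply the heat semigroup for time $s$ to the exponential of this function. The effect is to replace $\kappa$ by $\kappa/(1+s\kappa)=(\kappa+s|\kappa|^2)/|1+s\kappa|^2$ and to multiply by $|1+s\kappa|^{-m/2}$. Here $1\le|1+s\kappa|^2\le1+9/m$. Taking imaginary parts shows that the drift is the gradient of $u(t,x_0,\varphi(z),|z|^2/m)$, where
\[
u(t,x_0,\varphi,\varrho)=\log\big(1+\lambda\gamma_te^{-\alpha_t\varrho}\sin(\lambda x_0)\sin(\lambda\theta_t\varphi)\big).
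\]
The continuous functions $\alpha_t,\gamma_t,\theta_t$ do not depend on $A$. They lie between absolute positive constants, and $\gamma_t,\theta_t\le1$. Thus an evaluation of the drift at $(t,x_0,z)$ reveals no more than the vector $Az$.

\medskip\noindent
\emph{Step 2: a planar equation.} Let $D_t=Z_t-B_t$, so that $|D_t|\le2$. Since $A^2=\mathbf I_m$,
\[
\varphi(Z_t)=\varphi(B_t)+\varphi(D_t)+\int_0^t\Big(\partial_\varphi u\,\frac{\langle B_t,Z_s\rangle}m+\partial_\varrho u\,\frac{2\langle AB_t,Z_s\rangle}{m^{3/2}}\Big)\dd s,
\]
with the derivatives evaluated along the solution at time $s$. For $s\le t$, both $\langle B_t,Z_s\rangle/m$ and $|Z_s|^2/m$ are within $Cm^{-1/2}$ of $s$ in $L^1(\Omega)$. The term $\varphi(D_t)$ and the last term of the integrand have $L^1$-norm at most $Cm^{-1/2}$. Hence $U=(X^0,\varphi(Z))$ satisfies
\begin{equation}\label{eq:planar}
U_t=(W^0_t,\varphi(B_t))+\int_0^tb(s,U_s)\,\dd s+\epsilon_t,\qquad\sup_t\E|\epsilon_t|\le Cm^{-1/2},
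\end{equation}
where $b(s,x_0,\varphi)=(\partial_{x_0}u,\ s\,\partial_\varphi u)(s,x_0,\varphi,s)$. Direct differentiation gives $\|Db\|+\|D^2b\|\le C\lambda^3$ and, for small $\lambda$,
\begin{equation}\label{eq:mixed}
\partial_\varphi\partial_{x_0}u(s,x_0,\varphi,s)\ge c\lambda^3\qquad\text{if }|x_0|,|\varphi|\le1/\lambda.
\end{equation}
The constants so far do not depend on $\lambda$.

\medskip\noindent
\emph{Step 3: what stays hidden.} Give the algorithm the vectors $Az$ at its query points, and also $AB_{i/N}$ for $1\le i\le N$. Let $\mathcal J$ be generated by these answers, the Brownian motion and the seed. The $2N$ arguments and their images span an $A$-invariant subspace of dimension at most $4N$, on which $A$ is known. Let $P$ project onto its orthogonal complement, whose dimension we call $m'$.

Conjugating $A$ by a rotation of this complement does not change the answers. So the conditional law of $A$ is invariant under such conjugations. Let $A_0$ be the traceless part of the restriction of $A$ to the complement. The trace of that restriction is known and has modulus at most $4N$. Thus $\|A_0\|\le2$ and $\|A_0\|_{\mathrm F}^2\asymp m$. For a $\mathcal J$-measurable symmetric matrix $M$ on the complement, with traceless part $M_0$, the variable $\langle M,A_0\rangle$ is conditionally centered, and
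\begin{equation}\label{eq:haar}
\E[\langle M,A_0\rangle^2\mid\mathcal J]\asymp\frac{\|M_0\|_{\mathrm F}^2}m,\qquad
\E[\langle M,A_0\rangle^4\mid\mathcal J]\le\frac{C\|M_0\|_{\mathrm F}^4}{m^2}.
\end{equation}
The first relation is Schur's lemma for the irreducible space of traceless symmetric matrices, whose dimension is of order $m^2$. For the second, $O\mapsto\langle M_0,OA_0O^{\mathrm T}\rangle$ is $4\|M_0\|_{\mathrm F}$-Lipschitz in the Frobenius metric, and centered $1$-Lipschitz functions on $\mathrm{SO}(m')$ have sub-Gaussian norm at most $C/\sqrt{m'}$ \cite{V}.

We can now write
\[
\varphi(B_t)=\bar\varphi_t+\zeta_t,\qquad\bar\varphi_t=\E[\varphi(B_t)\mid\mathcal J],\qquad
\zeta_t=\frac{\langle PB_t,A_0PB_t\rangle}{2\sqrt m}.
\]
Since $|PB_t|\le|B_t-B_{\lfloor Nt\rfloor/N}|$, \eqref{eq:haar} gives $\E\zeta_t^2\le CN^{-2}$.

Let $\bar U$ solve \eqref{eq:planar} with $\bar\varphi$ in place of $\varphi(B)$ and with $\epsilon=0$. Let $J(1,s)$ be the fundamental matrix of $\dot v=Db(s,\bar U_s)v$ from time $s$ to time $1$. Taylor's formula and Gronwall's inequality give
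\begin{equation}\label{eq:lin}
X_1^0=\bar U_1^0+\int_0^1a(s)\zeta_s\,\dd s+\mathcal R,\qquad\E|\mathcal R|\le C(N^{-2}+m^{-1/2}),
\end{equation}
where $\bar U^0$ is the first coordinate of $\bar U$, and $a(s)$ is the upper right entry of $J(1,s)Db(s,\bar U_s)$. Both $a$ and $\bar U$ are $\mathcal J$-measurable, and $a(s)=\partial_\varphi\partial_{x_0}u(s,\bar U_s,s)+\mathcal O(\lambda^6)$.

Because $\tr A=0$, the process $\varphi(B_t)$ is a martingale with variance $t^2/2$. The inequalities of Doob and Jensen give $\E\sup_t|\bar U_t|\le C$. Fix $\lambda$ small enough. By \eqref{eq:mixed}, with probability at least $0.9$ we then have $c\le a\le C$ on $[0,1]$.

\medskip\noindent
\emph{Step 4: the size of the hidden term.} The integral in \eqref{eq:lin} equals $\langle M,A_0\rangle/(2\sqrt m)$, where $M=\int_0^1a(s)(PB_s)(PB_s)^{\mathrm T}\dd s$. By the Karhunen-Lo\`eve expansion, there are independent standard Gaussian vectors $\xi_j\in\R^m$ with
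\[
\int_0^1B_sB_s^{\mathrm T}\dd s=\sum_{j\ge1}\frac{\xi_j\xi_j^{\mathrm T}}{\pi^2(j-\frac12)^2}\succeq\frac1{(8\pi N)^2}\sum_{j=1}^{8N}\xi_j\xi_j^{\mathrm T}.
\]
With probability at least $0.9$, the last sum has $8N$ eigenvalues at least $m/2$. Indeed, the Gram matrix of these $\xi_j$ differs from $m\mathbf I_{8N}$ by at most $CN\sqrt m$ in expected Frobenius norm. By interlacing, $M$ then has $4N$ eigenvalues at least $cm/N^2$. Also, by Markov's inequality, $\int_0^1|PB_s|^2\dd s\le Cm/N$ with probability at least $0.9$. So on a $\mathcal J$-measurable event of probability at least $0.7$,
\[
\|M_0\|_{\mathrm F}^2=\|M\|_{\mathrm F}^2-\frac{(\tr M)^2}{m'}\ge\frac{cm^2}{N^3}-\frac{Cm}{N^2}\ge\frac{cm^2}{2N^3}.
\]
On this event, the integral in \eqref{eq:lin} has conditional variance at least $cN^{-3}$. By \eqref{eq:haar}, its conditional fourth moment is at most $C$ times the squared variance. The Paley-Zygmund inequality therefore applies to the square of its difference from any $\mathcal J$-measurable number. The output coordinate $Y^0$ is $\mathcal J$-measurable, so
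\[
\PP\big(|X_1^0-\mathcal R-Y^0|\ge cN^{-3/2}\big)\ge c.
\]
For large $N$ and $m\ge CN^3$, $\E|\mathcal R|$ is an arbitrarily small multiple of $N^{-3/2}$. Hence $\E|X_1-Y|\ge cN^{-3/2}$. By Fubini's theorem, this holds for some fixed $A$.
\end{proof}

\section{Conclusion and future work}\label{sec:conclusion}
For smooth SDEs with additive noise, we have determined the minimal strong error as a function of the number of drift evaluations, the dimension and the smoothness, up to the square root of a logarithm. Three questions remain. We do not know whether the logarithm can be removed. The full trade-off for the subclasses of Langevin and Schr\"odinger-F\"ollmer drifts is open. Finally, our scheme is optimal in drift evaluations only, and a version that is also economical in arithmetic and stable under inexact drifts has yet to be designed.

\appendix
\section{Proof of Proposition \ref{prop:class}}\label{app:class}
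\begin{proof}
Put $G(\sigma,x)=\E[g_\beta(x+\sigma\sqrt{\beta/d}\,\xi)]$ and $F=\beta\nabla_xG/G$. Then $f_\beta(t,x)=F(\sigma_t,x)$ and $G\ge\rho$. Differentiating under the expectation gives
\[
\|D^jG\|\le L_g\,\E\big(1+\sqrt{\beta/d}\,|\xi|\big)^j,\qquad1\le j\le r+1,
\]
and the right side is bounded uniformly in $d$. Each $D^jF$ with $0\le j\le r$ is a finite sum of products of these derivatives, divided by powers of $G$. The assertion follows.
\end{proof}

\section{Proof of Proposition \ref{prop:cost}}\label{app:cost}
\begin{proof}
We have $E_r(N_*,d)=\epsilon$ and $1\le N_*\le\sqrt d/\epsilon$. Moreover $NE_r(N,d)$ is nonincreasing in $N$. For $N\ge N_*$, Theorem \ref{thm:upper} therefore gives $\err_r(N,d)\le C\epsilon N_*/N$. For $N\le N_*$, Theorem \ref{thm:lower} gives
\[
\err_r(N,d)\ge\frac{c\,\epsilon N_*}{N\sqrt{\ln(d/\epsilon)}}.
\]
This proves (i).

For (ii), put $k=2p-1$, so that $e_k(N,d)=d^{p^2-3p/2+1}N^{-p}$. Sufficiency is Theorem \ref{thm:upper}. For necessity, take $N=d^k$, where $E_r=e_k$, and let $d\to\infty$ in Theorem \ref{thm:lower}.

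For (iii) we may assume $r\ge3$, since the classes shrink as $r$ grows. At $N=d^3$ we have $E_r=d^{-4}$, whereas $(d/N)^p=d^{-2p}$. Let $d\to\infty$ in Theorem \ref{thm:lower}.
\end{proof}
\end{document}
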